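# EXACT CONDITIONS FOR STRONG CONSISTENCY OF DENSITY ESTIMATES AND THEIR MODES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Let $X_1,X_2,\cdots$ be independent random vectors in $R^m$ with common density $f$. A kernel $K$ with $\int K=1$ and a bandwidth $h>0$ give the estimate

$$f_{n,h}(x)=(nh^m)^{-1}\sum_{i=1}^n K\{(x-X_i)/h\}.\tag{1}$$

For a sequence $h_n\to0$ we write $f_n=f_{n,h_n}$.

Following Parzen [12] and Nadaraya [11], Van Ryzin [18] proved that $f_n\to f$ uniformly with probability one. He assumed that $f$ is uniformly continuous, that $K$ has an integrable Fourier transform, that $nh_n^{2m}\to\infty$, and some further regularity. He deduced that a maximizer of $f_n$ converges with probability one to the mode of $f$, when the mode is unique. We ask what each of these two conclusions requires.

For uniform convergence the roles of $f$ and $h_n$ are known. Schuster [16] showed, for $m=1$, that $f$ must be uniformly continuous. For almost everywhere continuous kernels with a suitable majorant, the exact bandwidth condition is $nh_n^m/\log n\to\infty$ (Bertrand-Retali [1]; see also [6], [20]). Theorem 1 settles the role of the local regularity of $K$. A bounded kernel can give uniform consistency only if it is Riemann integrable on every cube after a change on a null set. For bounded kernels with an integrable decreasing radial majorant, and under the bandwidth condition just mentioned, we find the exact limit of the essential supremum of the error.

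Our main results concern the mode. Its consistency is ordinarily deduced from uniform convergence, and the weakest bandwidth condition we know in the literature is again $nh_n^m/\log n\to\infty$ (see Romano [14]). The true condition is far weaker. We consider kernels such that

$$K(u)=\kappa(\|u\|)\text{ is a density, with }\kappa\text{ bounded, nonincreasing and left-continuous,}\tag{2}$$

$$r^{m+\gamma}\kappa(r)\text{ is nonincreasing on }[r_0,\infty)\text{ for some }\gamma,r_0>0,\tag{3}$$

and sometimes also

$$\kappa\text{ is strictly decreasing on the set where it is positive.}\tag{4}$$

The normal, Epanechnikov, triangular, double exponential and Cauchy kernels satisfy all three conditions. The uniform kernel on the unit ball, which gives Chernoff's estimate [3], satisfies (2) and (3). Of the density we assume that

$$f\text{ is continuous at }\theta,\qquad \sup_{\|x-\theta\|\ge\epsilon}f(x)<f(\theta)\quad\text{for every }\epsilon>0.\tag{5}$$

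Every uniformly continuous density with a unique mode $\theta$ satisfies (5).

Let $Z_{n,h}$ be the greatest distance from $\theta$ to a maximizer of $f_{n,h}$. We call the sample mode *strongly consistent* if $Z_{n,h_n}\to0$ with probability one. Put $L_n=\log^+\{1/(nh_n^m)\}$. Theorems 2 and 3 give the following.

*Under (2)–(5), if $h_n$ is nonincreasing and tends to zero, the sample mode is strongly consistent if and only if*

$$L_n=o(\log n/\log\log n).\tag{6}$$

*For the uniform kernel and any $h_n\to0$, it is strongly consistent for all densities satisfying (5) if and only if*

$$L_n=o\{(\log n)^{1/2}\}.\tag{7}$$

Thus $nh_n^m$ may tend to zero faster than every power of $1/\log n$. The density estimate then tends to zero in probability at each point, and its maximum tends to infinity. Nevertheless its maximizer finds the mode. Sufficiency needs no regularity of $h_n$ and holds uniformly over a range of bandwidths, so it covers bandwidths chosen from the data within that range.

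Theorem 4 treats the center of the smallest ball containing $k_n$ observations. Under (5), for nondecreasing $k_n=o(n)$, it is strongly consistent if and only if $k_n/\log\log n\to\infty$. The earlier results known to us ([19], [15], [4]) need $k_n$ to grow at least like $\log n$.

The following heuristic explains the thresholds. For small $h_n$ the highest peak of $f_n$ is made by a clump of about $k=\log n/L_n$ observations. Such a clump is about $(b/a)^k$ times likelier where the density is $b$ than where it is $a$. The resulting error probabilities are summable along $n=2^j$, for all $a<b$, when $k/\log\log n\to\infty$. With the uniform kernel, clumps of equal size tie, and avoiding this requires $k/L_n\to\infty$.

The size of the largest clump has been studied for random geometric graphs ([13], [10]), and the location of the closest pair is used for mode estimation in [21]. Our main tool, Lemma 2, is a sharp threshold statement of the kind studied by Friedgut and Kalai [7], though we prove it by a direct change of measure. Necessity rests on a zero-one criterion for symmetric events, Lemma 4.

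We write $B(x,r)$ for a closed ball, $|E|$ for Lebesgue measure, and $v=|B(0,1)|$. The letters $c,C$ denote positive constants which may change from line to line. Probability spaces are complete, and maximizers are selected measurably.

## 2. A uniform strong consistency theorem

We use a standard consequence of the Vapnik–Chervonenkis inequalities for relative deviations [2, Theorem 5.1]. With probability at least $1-n^{-2}$, simultaneously for all balls and rectangles $B$,

$$\big|\#\{i\le n:X_i\in B\}-nP(B)\big|\le C\{(nP(B)\log n)^{1/2}+\log n\}.\tag{8}$$

Here $P(B)=\int_Bf$, and $C$ depends only on $m$.

Write $f^G_{n,h}$ for (1) with $G$ in place of $K$. A nonnegative integrable function $\psi(\|u\|)$, with $\psi$ bounded, nonincreasing and left-continuous, can be written as

$$\psi(\|u\|)=\int 1\{\|u\|\le r\}\,\nu(dr),\qquad \int(1+r^m)\,\nu(dr)<\infty.\tag{9}$$

Let $\mathcal G$ be the linear span of these functions and of the indicators of bounded rectangles. If $f$ is bounded and $G\in\mathcal G$, then (8) and (9) give, for all $h$ at once,

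$$\sup_x|f^G_{n,h}(x)-Ef^G_{n,h}(x)|\le C\left\{\Big(\frac{\log n}{nh^m}\Big)^{1/2}+\frac{\log n}{nh^m}\right\}.\tag{10}$$

**Definition.** For a bounded Borel function $K$, let $K^*(u)$ and $K_*(u)$ be the limits, as $r\to0$, of the essential supremum and the essential infimum of $K$ on $B(u,r)$. If $K$ is integrable and $\int K=1$, put

$$d(K)=\max\Big\{\int K^*-1,\ 1-\int K_*\Big\}.$$

The functions $K^*$ and $K_*$ are upper and lower semicontinuous respectively, and $K_*\le K\le K^*$ a.e. Hence $d(K)=0$ exactly when $K$ agrees a.e. with a function that is continuous a.e.

The next lemma says that randomly placed copies of a kernel approach their upper envelopes simultaneously. Its first step is a form of Smítal's lemma [8]. It is close in spirit to the work of Talagrand [17], who characterized Riemann measurable functions on compact groups by a measurability property of their translates.

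**Lemma 1.** *Let $K$ be bounded and Borel. Almost every $(y_1,\cdots,y_n)\in R^{mn}$ has the following property. If $g$ is continuous and $\sum K(x-y_i)\le g(x)$ a.e., then $\sum K^*(x-y_i)\le g(x)$ a.e.*

**Proof.** For a Borel set $E$, let $\bar E$ consist of the points all of whose neighborhoods meet $E$ in positive measure. Fix Borel sets $D,E$, and let $Y=\{y:|D\cap(y+E)|=0\}$. The function $\varphi(u)=|Y\cap(D-u)|$ is lower semicontinuous, and

$$\int_E\varphi=\int_Y|D\cap(y+E)|\,dy=0.$$

So $\varphi$ vanishes a.e. on $E$, and therefore everywhere on $\bar E$. The same identity with $\bar E$ in place of $E$ shows that $|D\cap(y+\bar E)|=0$ for almost every $y\in Y$.

Apply this to one coordinate at a time and use Fubini's theorem. For almost every $(y_i)$,

$$\Big|W\cap\bigcap_i(y_i+E_i)\Big|=0\quad\text{implies}\quad\Big|W\cap\bigcap_i(y_i+\bar E_i)\Big|=0,\tag{11}$$

simultaneously for all rational balls $W$ and all sets $E_i=\{K>q_i\}$ with $q_i$ rational.

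Suppose that $\sum K^*(x-y_i)>g(x)$ on a set of positive measure. Then there are rational $W$ and $q_i$ such that $\sum q_i>\sup_Wg$ and such that $K^*(x-y_i)>q_i$ for all $i$ on a subset of $W$ of positive measure. Since $\{K^*>q_i\}\subset\bar E_i$, (11) shows that $\sum K(x-y_i)>g(x)$ on a set of positive measure. This proves the lemma.

**Theorem 1.** *Let $K$ be a bounded integrable Borel function with $\int K=1$. Let $f$ be uniformly continuous, let $h_n\to0$, and put $\Delta_n=\operatorname{ess\,sup}|f_n-f|$. Then with probability one*

$$\liminf\Delta_n\ge d(K)\sup f.$$

*Suppose also that $|K(u)|\le\psi(\|u\|)$ with $\psi$ as in (9), and that $nh_n^m/\log n\to\infty$. Then $\Delta_n\to d(K)\sup f$ with probability one. If in addition $K_*\le K\le K^*$ everywhere, the same limit holds for $\sup|f_n-f|$.*

**Proof.** Apply Lemma 1 with $y_i=X_i/h_n$. With probability one, $f_n^{K^*}\le f+\Delta_n$ a.e. for every $n$. Let $G$ equal $K^*$ on $B(0,R)$ and $K$ elsewhere. Then also $f_n^G\le f+\Delta_n$ a.e.

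For a ball $W$,

$$\int_Wf_n^G=n^{-1}\sum_{i=1}^n\int G(u)1_W(X_i+h_nu)\,du\to P(W)\int G$$

with probability one. Indeed, $\int G(u)1_W(y+hu)\,du$ is bounded, and it tends to $1_W(y)\int G$ uniformly for $y$ outside any neighborhood of the boundary of $W$. Therefore

$$\liminf\Delta_n\ge\Big(\int G-1\Big)P(W)/|W|.$$

Let $W$ shrink to a maximizer of $f$, and let $R\to\infty$. The same argument applied to $-K$ gives the bound with $1-\int K_*$.

For the second assertion, fix $\epsilon>0$. There is a $G\in\mathcal G$ with $G\ge K^*$ everywhere and $\int G\le\int K^*+\epsilon$. To obtain it, take an upper step function of $K^*$ on a fine partition of a cube containing $B(0,R)$, and add $\min\{\psi(\|u\|),\psi(R)\}$, with $R$ large.

By (10), the Borel–Cantelli lemma and uniform continuity, $f_n^G\to f\int G$ uniformly with probability one. Also $f_n\le f_n^G$ a.e., and this holds everywhere if $K\le K^*$ everywhere. A function below $K_*$ is treated in the same way. Letting $\epsilon\to0$ completes the proof.

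**Remarks.** (1) If $d(K)>0$, no sequence $h_n\to0$ gives uniform consistency, for any uniformly continuous density. The kernels of Nadaraya and of Van Ryzin all have $d(K)=0$.

(2) Some proviso is needed for the ordinary supremum. If $K$ is redefined to be zero on a dense $G_\delta$ set of measure zero, then $f_n$ vanishes on a dense set, by Baire's theorem.

## 3. Strong consistency of the sample mode

Assume (2), (3) and (5). For a finite set $Y$ put

$$S_h(x;Y)=\sum_{y\in Y}\kappa(\|x-y\|/h),\qquad M_h(Y)=\max_xS_h(x;Y).$$

Both quantities increase with $h$ and with $Y$. If $Y$ lies in a closed convex set, the maximum is attained in that set, since projection onto it decreases all the distances.

Let $J(\cdot)$ be a standard Poisson process independent of the sample. Then $\mathcal P(T)=\{X_i:i\le J(T)\}$ is a Poisson process of intensity $Tf$. We shall often couple Poisson processes so that the one with the larger intensity contains the other.

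**Lemma 2.** *Let $0<\eta\le1$. Let $\Pi_\mu$ be a Poisson process of constant intensity $\mu$ on a cube $Q$, and suppose that $V=\mu|Q|\ge1$. If $s\ge(1+\eta)\mu h^m$, then*

$$P\{M_h(\Pi_\mu)\ge s\}\le CV^2e^{-cs}\,P\{M_h(\Pi_{(1+\eta)\mu})\ge s\},$$

*where $c$ and $C$ depend only on $m$, $\kappa$ and $\eta$.*

**Proof.** By scaling we may take $\mu=1$. Write $\Pi(B)$ for the number of points in $B$, and let $\nu$ represent $\kappa$ as in (9). Its total mass is $\kappa(0)$, and $\int|B(x,rh)|\,\nu(dr)=h^m$.

Suppose that $S_h(x;\Pi)\ge s$ for some $x\in Q$. Then

$$\int\big\{\Pi(B(x,rh))-(1+\eta/2)|B(x,rh)|\big\}\,\nu(dr)\ge s-(1+\eta/2)h^m\ge\eta s/4.$$

So some ball $B$ centered in $Q$ satisfies

$$\Pi(B)\ge(1+\eta/2)|B|+c_1s,\qquad c_1=\eta/\{4\kappa(0)\}.$$

We may assume that its radius is at most the diameter of $Q$.

Enlarge $B$ to a ball $B'$ whose center lies on a grid of mesh $\sigma$ and whose radius is a multiple of $\sigma$. If $\sigma=\sigma(m,\eta)$ is small enough, this can always be done with $|B'|\le(1+\eta/8)|B|+1$. The set $U=B'\cap Q$ belongs to a fixed family of at most $CV^2$ sets, and

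$$\Pi(U)\ge(1+\eta/4)|U|+c_1s-2.\tag{12}$$

Fix $U$ in this family, and raise the intensity on $U$ to $1+\eta/4$. The likelihood ratio of the new law to the old is

$$(1+\eta/4)^{\Pi(U)}e^{-\eta|U|/4}.$$

Since $(1+z)\log(1+z)\ge z$, this ratio is at least $(1+\eta/4)^{c_1s-2}$ on the event (12). Under the new law the probability of $\{M_h\ge s\}$ is at most $P\{M_h(\Pi_{1+\eta})\ge s\}$. Hence the original probability that both (12) and $M_h\ge s$ hold is at most

$$(1+\eta/4)^{2-c_1s}\,P\{M_h(\Pi_{1+\eta})\ge s\}.$$

Summing over $U$ proves the lemma.

The next lemma shows that a small fraction of the sample outweighs all distant observations. Put $\rho_n=n^{-1/m}(\log n)^3$, which is eventually decreasing.

**Lemma 3.** *Let $0<\eta<1$, and let $f$ be bounded away from zero on a neighborhood of a ball $W$. Outside an event of probability $O(n^{-2})$, for all $x\in R^m$, $z\in W$ and $h\le\rho_n/\log n$,*

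$$\sum_{i\le n,\ \|x-X_i\|>\rho_n}\kappa(\|x-X_i\|/h)\ \le\sum_{(1-\eta)n<i\le n}\kappa(\|z-X_i\|/h).\tag{13}$$

**Proof.** Write $\rho=\rho_n$. By (8), every ball of radius $r\ge\rho$ contains at most $Cnr^m$ observations. Divide the left side of (13) into dyadic shells and use (3). It is at most

$$\sum_{l\ge0}Cn(2^{l+1}\rho)^m\,2^{-l(m+\gamma)}\kappa(\rho/h)\le C'n\rho^m\kappa(\rho/h).$$

Now apply (8) to the observations with $i>(1-\eta)n$. For fixed $\sigma\in(0,1)$ and large $n$, each ball $B(z,\sigma\rho)$ contains at least $cn(\sigma\rho)^m$ of them, where $c$ does not depend on $\sigma$. Since $\sigma\rho/h\ge r_0$ for large $n$, (3) shows that the right side of (13) is at least $c\sigma^{-\gamma}n\rho^m\kappa(\rho/h)$. It remains to choose $\sigma$ small.

**Theorem 2.** *Assume (2), (3) and (5), and let $0<h_n\le H_n\to0$. Suppose that either*

(a) *(4) and (6) hold, or*

(b) *(7) holds.*

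*Then $\sup_{h_n\le h\le H_n}Z_{n,h}\to0$ with probability one.*

**Proof.** Fix $\epsilon>0$ and put $A=\{x:\|x-\theta\|\ge2\epsilon\}$. We show that eventually no maximizer lies in $A$.

Choose $0<a<b$ such that $f\le a$ outside $B(\theta,\epsilon)$ and $f\ge b$ on a neighborhood of a ball $W$ centered at $\theta$. Choose $\eta<\frac14$ so small that

$$(1+\eta)^{2m+4}(1+2\eta)a\le(1-2\eta)b.$$

Uniformly in $h\le H_n$, we have $Ef_{n,h}\le a+o(1)$ on $A$ and $Ef_{n,h}(\theta)\ge b-o(1)$. So (10) disposes of the bandwidths $h>\rho_n/\log n$.

Cover the remaining pairs $(n,h)$ by the cells

$$N\le n\le(1+\eta)N,\qquad(1+\eta)g\le h\le(1+\eta)^2g,$$

where $N$ and $g$ are integer powers of $1+\eta$. For each $N$ only $O(\log N)$ cells are needed. Put

$$\rho=\rho_N,\qquad L=\log^+\{1/(Ng^m)\}.$$

Uniformly over these cells, $g\le\rho/\log N$, and $L$ satisfies (6) in case (a) and (7) in case (b), with $N$ in place of $n$. All estimates below are uniform over the cells for large $N$.

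Let $Q$ be a cube of side $5\rho$. For $0\le i\le4$, let $\Pi^{(i)}$ be a Poisson process on $Q$ of intensity

$$\mu_i=(1+\eta)^{2m+i}(1+2\eta)aN,$$

and put $q_i(s)=P\{M_g(\Pi^{(i)})\ge s\}$. Let $\tau=N^{-1}(\log N)^{3m+2}$, and let $t$ be the largest $s$ with $q_4(s)\ge\tau$. Finally put

$$\mathcal P^-=\mathcal P((1-2\eta)N),\qquad\mathcal P^+=\mathcal P((1+2\eta)N).$$

Outside an event of probability $O(e^{-cN})$, the set $\mathcal P^-$ uses only indices $i\le(1-\eta)N$, and $\mathcal P^+$ contains every $X_i$ with $i\le(1+\eta)N$.

(i) *The level $t$ is high.* Let $D=\log\log N$ in case (a) and $D=L+\log\log N$ in case (b). We claim that for every fixed $\omega>0$ and all large $N$,

$$t\ge\max\{\omega D,\ \mu_3g^m\}.\tag{14}$$

Choose $r_1>0$ with $\kappa_1=\kappa(r_1)>0$, and let $k=\lceil\omega D/\kappa_1\rceil$. The number of points of $\Pi^{(4)}$ within $r_1g$ of the center of $Q$ is Poisson with mean at least $ce^{-L}$, where we may take $c\le1$. Hence

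$$q_4(\omega D)\ge e^{-1}(ce^{-L})^k/k!=N^{-o(1)}\ge\tau,$$

because $k(L+\log k)=o(\log N)$ in both cases. This proves (14) if $\mu_3g^m\le\omega D$.

Otherwise $\mu_3g^m$ is large. At the center of $Q$, the sum $S_g(\cdot\,;\Pi^{(4)})$ has mean $(1-o(1))\mu_4g^m$ and variance at most $\kappa(0)\mu_4g^m$. Chebyshev's inequality gives $q_4(\mu_3g^m)\to1$, and (14) follows.

(ii) *The level $t$ is reached in $W$.* The ball $W$ contains at least $cN/(\log N)^{3m}$ disjoint translates of $Q$, and $\mathcal P^-$ has intensity at least $\mu_4$ there. By independence, outside an event of probability at most $\exp\{-c(\log N)^2\}$,

$$S_g(z;\mathcal P^-)\ge t\quad\text{for some }z\in W.\tag{15}$$

(iii) *The level $t$ is not exceeded in $A$.* Put $g'=(1+\eta)^2g$. For $s>0$, let $F(s)$ be the event that

$$S_{g'}(x;\mathcal P^+\cap B(x,\rho))\ge s\quad\text{for some }x\in A.$$

On this event some point $y\in\mathcal P^+$ within $\rho$ of $A$ satisfies $M_{g'}(\mathcal P^+\cap B(y,2\rho))\ge s$.

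We bound the expected number of such points by Mecke's formula [9, Theorem 4.1]. It is the integral, against the intensity of $\mathcal P^+$, of the probability that $y$ has this property when it is added to the process. We have $f\le a$ on $B(y,2\rho)$. Contracting about $y$ by the factor $g/g'$ changes the bandwidth to $g$ and leaves an intensity of at most $\mu_0$. Thus

$$P(F(s))\le2N\pi(s),\qquad\pi(s)=P\{M_g(\{0\}\cup\Pi)\ge s\},$$

where $\Pi$ is Poisson of intensity $\mu_0$ on $B(0,2\rho)$.

Write $\Pi^{(1)}$ as the union of $\Pi^{(0)}$ and an independent process of intensity $\eta\mu_0$. With probability at least $\frac12$, the latter has a point $y$ in the concentric cube of side $\rho$, and then $B(y,2\rho)\subset Q$. Conditioning on that point gives $\pi(s)\le2q_1(s)$. Therefore

$$P(F(s))\le4Nq_1(s).\tag{16}$$

Now $\mu_2|Q|$ is of order $(\log N)^{3m}$. By (14) and Lemma 2, for every $s>t$,

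$$q_1(s)\le q_2(s)\le C(\log N)^{6m}e^{-cs}q_3(s)\le C(\log N)^{6m}e^{-ct}\tau.\tag{17}$$

The constants here do not depend on $\omega$. In case (a), take $\omega$ large and let $s\downarrow t$ in (16) and (17). Outside an event of probability at most $(\log N)^{-4}$,

$$\sup_{x\in A}S_{g'}(x;\mathcal P^+\cap B(x,\rho))\le t.\tag{18}$$

In case (b) we obtain more. Write $\Pi^{(2)}$ as the union of $\Pi^{(1)}$ and an independent process of intensity $\eta\mu_1$. With conditional probability at least $ce^{-L}$, the latter has a point within $r_1g$ of a maximizer, chosen in $Q$, of $S_g(\cdot\,;\Pi^{(1)})$. Hence

$$q_1(s-\kappa_1)\le Ce^Lq_2(s).$$

Since $t\ge\omega(L+\log\log N)$, the factor $e^L$ is absorbed when $\omega$ is large. So in case (b), (18) holds with $t-\kappa_1$ in place of $t$, with the same probability bound.

(iv) *Conclusion.* The exceptional probabilities are summable over all cells, because $N=(1+\eta)^j$ has $O(j)$ cells, each contributing $O(j^{-4})$. So with probability one, (13), (15) and (18) hold for all large $N$.

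Let $(n,h)$ lie in such a cell, with $h\le\rho_n/\log n$. Take $z$ as in (15), and let $\Phi$ be the right side of (13). The observations in $\Phi$ do not belong to $\mathcal P^-$, and $\rho_n\le\rho$. Hence

$$nh^mf_{n,h}(z)\ge S_h(z;\mathcal P^-)+\Phi\ge t+\Phi,\qquad\sup_{x\in A}nh^mf_{n,h}(x)\le t+\Phi.$$

In case (b) the last inequality is strict.

In case (a), since $t>\kappa(0)$, some point of $\mathcal P^-$ other than $z$ contributes a positive amount to (15). As $h>g$, condition (4) gives $S_h(z;\mathcal P^-)>S_g(z;\mathcal P^-)\ge t$.

In both cases no maximizer lies in $A$, and the theorem is proved.

**Remarks.** (1) A bandwidth computed from the data is covered whenever it eventually lies in $[h_n,H_n]$ with probability one.

(2) For the normal kernel one may take $h_n=n^{-1/m}\exp\{-(\log n)^{0.9}\}$. Then $\max f_n\ge K(0)/(nh_n^m)\to\infty$. On the other hand $f_n(x)\to0$ in probability for every $x$. Indeed, for fixed $R$ the ball $B(x,Rh_n)$ is empty with probability tending to one, and the observations outside it contribute at most $f(\theta)\int_{\|u\|>R}K$ in expectation.

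## 4. A zero-one law and the necessity of the conditions

The following lemma gives a necessary and sufficient condition for strong consistency of any estimate that is symmetric in the observations. It resembles Prokhorov's criterion for sums of independent variables. The covariance estimate in its proof is familiar from the study of maximal correlation [5].

**Lemma 4.** *Let $A_n$ be an event determined by a symmetric function of $X_1,\cdots,X_n$, and let $B_j=\bigcup_{2^j\le n<2^{j+1}}A_n$. Then $P(A_n\text{ infinitely often})$ is $0$ or $1$ according as $\sum P(B_j)$ converges or diverges.*

**Proof.** Only the divergent case needs proof. Let $I_j$ be the indicator of $B_j$, and let $l>j$. Divide the first $2^l$ observations into $r=2^{l-j-1}$ groups of size $2^{j+1}$. Evaluating $I_j$ on each group gives $r$ independent copies of it.

The variable $I_l$ is invariant under permutations of the first $2^l$ observations, so all these copies have the same covariance with it. Averaging them and using the Schwarz inequality,

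$$|\operatorname{Cov}(I_j,I_l)|\le2^{-(l-j-1)/2}\{P(B_j)P(B_l)\}^{1/2}.$$

It follows that $\operatorname{Var}(\sum_{j\le l}I_j)\le8\sum_{j\le l}P(B_j)$. By Chebyshev's inequality, $\sum I_j=\infty$ with probability one.

**Theorem 3.** (i) *Assume (2), (3) and (5). If $h_n$ is nonincreasing and (6) fails, there is a $\delta>0$ such that $\limsup Z_{n,h_n}\ge\delta$ with probability one.*

(ii) *Let $K$ be uniform on the unit ball, and let $h_n$ be any sequence for which (7) fails. Then there is a uniformly continuous density with a unique mode for which $Z_{n,h_n}$ does not tend to zero even in probability.*

**Proof of (i).** We first show that for each $\alpha>0$ there is a $\delta>0$ such that, for large $n$,

$$L_n\ge\alpha\log n/\log\log n\quad\text{implies}\quad P(Z_{n,h_n}\ge\delta)\ge c(\log n)^{-1/2}.\tag{19}$$

Choose $\beta\in(1,2)$ so close to $1$ that $p=\beta^{-m-\gamma/2}$ satisfies $p^{2/\alpha}\ge e^{-1/2}$. Choose $\eta>0$, and then $\delta>0$, so small that

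$$(1-2\eta)(1-\eta)\ge\beta^{-\gamma/2}(1+\eta),\qquad f\ge(1-\eta)f(\theta)\ \text{ on }B(\theta,8\delta).$$

Take $\theta'$ at distance $5\delta$ from $\theta$. Put $U=B(\theta,2\delta)$ and $U'=B(\theta',2\delta/\beta)$, and write $h=h_n$ and $\mu=(1+\eta)f(\theta)n$.

Since $U$ and $U'$ are disjoint, we can construct independent homogeneous Poisson processes

$$\Pi\supset\mathcal P((1+\eta)n)\cap U,\qquad\Pi'\subset\mathcal P((1-2\eta)n)\cap U',$$

of intensity $\mu$ on $U$ and $\beta^{-\gamma/2}\mu$ on $U'$ respectively. Outside an event of probability $O(e^{-cn})$, the process $\Pi$ contains all of the first $n$ observations that fall in $U$, and $\Pi'$ uses only indices $i\le(1-\eta)n$.

Suppose that $M_h(\Pi')\ge M_h(\Pi)$, and let $z\in U'$ maximize $S_h(\cdot\,;\Pi')$. By Lemma 3, apart from an event of probability $O(n^{-2})$, we then have $f_n(x)\le f_n(z)$ for all $x\in B(\theta,\delta)$. This implies $Z_{n,h}\ge\delta$. So if $t$ is a median of $M_h(\Pi)$,

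$$P(Z_{n,h}\ge\delta)\ge\tfrac12P\{M_h(\Pi')\ge t\}-O(n^{-2}).\tag{20}$$

Up to translation, $\Pi'$ has the law of the process obtained from $\Pi$ by contracting by the factor $1/\beta$ and retaining each point independently with probability $p$. We estimate the probability in (20) using this representation.

Let $k=\lceil(2/\alpha)\log\log n\rceil$. The probability that some ball of radius $2r_0h$ contains more than $k$ points of $\Pi$ is at most $Cn(Cnh^m)^k$, which tends to zero. So with probability at least $\frac12-o(1)$ there is an $x$ with $S_h(x;\Pi)\ge t$ and with at most $k$ points of $\Pi$ in $B(x,2r_0h)$. Condition on such a $\Pi$.

With probability at least $p^k$ all the points in $B(x,2r_0h)$ are retained. Contraction does not decrease their contribution at the image of $x$.

Let $\Sigma$ be the contribution of the other points to $S_h(x;\Pi)$, and let $\Sigma'$ be the part of $\Sigma$ due to retained points. By (3), after contraction these retained points contribute at least $\beta^{m+\gamma}\Sigma'$. This variable lies in $[0,\beta^{m+\gamma}\Sigma]$ and has mean $\beta^{\gamma/2}\Sigma$. It is therefore at least $\Sigma$ with probability at least $(\beta^{\gamma/2}-1)\beta^{-m-\gamma}$, independently of the retention of the near points.

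Thus $P\{M_h(\Pi')\ge t\}\ge cp^k\ge c(\log n)^{-1/2}$. With (20) this proves (19).

If (6) fails, there are $\alpha>0$ and infinitely many $n_0$ such that

$$L_{n_0}\ge\ell:=4\alpha\log n_0/\log\log n_0.$$

Since $h_n$ is nonincreasing, $L_n\ge\ell/2$ for $n_0\le n\le n_0e^{\ell/2}$. When $n_0$ is large, (19) applies throughout this range. The range contains at least $c\ell$ powers of $2$, and $\ell(\log n_0)^{-1/2}\to\infty$. Hence

$$\sum_jP(Z_{2^j,h_{2^j}}\ge\delta)=\infty,$$

and Lemma 4 proves (i).

**Proof of (ii).** Pass to a subsequence on which $L=L_n\ge\alpha(\log n)^{1/2}$ for some $\alpha>0$. Write $h=h_n$ and $\lambda=nh^m=e^{-L}$. Call a finite set a *clump* if it lies in a ball of radius $h$. The maximizers of $f_n$ are the centers of the balls of radius $h$ that contain a largest clump of observations.

Let $w_k$ be the measure of the set of $(y_2,\cdots,y_k)$ for which $\{0,y_2,\cdots,y_k\}$ lies in some unit ball, with $w_1=1$. Put

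$$E_k=n\lambda^{k-1}w_k/k!.$$

Since $w_{k+1}\le2^mvw_k$, we have $E_{k+1}\le C\lambda E_k$, and $E_1=n$. Let $k$ be the largest integer with $E_k\ge1$. For large $n$,

$$k\le1+\frac{\log n}{L-\log C}\le C_1L,$$

where $C_1$ depends only on $\alpha$.

Let $f$ be uniformly continuous with a unique mode and maximum $b$, and let $0<a<b$. Counting $(k+1)$-tuples gives

$$P(\text{there is a clump of }k+1\text{ observations})\le b^kE_{k+1}.\tag{21}$$

There is a closed cube $Q$, not containing $\theta$, on which $\inf f>a$. With probability tending to one, the sample contains a Poisson process of intensity $an$ on $Q$. The cube $Q$ contains at least $ch^{-m}$ disjoint cubes of side $5h$. Each of these contains exactly $k$ Poisson points, forming a clump, with probability at least

$$e^{-5^ma\lambda}(an)^kh^{mk}w_k/k!=e^{-5^ma\lambda}a^kh^mE_k.$$

To see this, confine the first point to the concentric cube of side $h$. Hence

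$$P(Q\text{ contains a clump of }k\text{ observations})\ge1-\exp(-ca^kE_k)-o(1).\tag{22}$$

If the event in (22) occurs and that in (21) does not, some maximizer lies within $h$ of $Q$. Put $\sigma=1/(6C_1)$. There are two cases.

Suppose that $E_{k+1}\le\lambda^{1/3}$ infinitely often. Take $b=e^\sigma$ and $a=1$. Along these $n$ the bound in (21) is at most $\lambda^{1/6}\to0$, while the bound in (22) stays away from zero.

Otherwise $\lambda^{1/3}<E_{k+1}<1$ eventually, so that $E_k\ge c\lambda^{-2/3}$. Take $b=e^{-\sigma}$ and $a=e^{-2\sigma}$. The bound in (21) is at most $b<1$. Also $a^kE_k\ge c\lambda^{-1/3}\to\infty$, so the probability in (22) tends to one.

In either case $Z_{n,h_n}$ does not tend to zero in probability. This completes the proof.

**Remarks.** (1) In (i) the failure occurs for every density satisfying (5), however smooth it may be.

(2) Monotonicity is used only to prolong a violation of (6) over many dyadic blocks. For irregular sequences we have shown, under (4), that (6) is sufficient. We do not claim that it is necessary for them.

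## 5. The nearest neighbor estimate of the mode

Let $1\le k_n\le n$. Consider the balls of least radius that contain at least $k_n$ of $X_1,\cdots,X_n$. Their centers are the maximizers of the $k_n$-nearest neighbor density estimate. Let $Z_n'$ be the greatest distance from $\theta$ to such a center.

**Theorem 4.** *Assume (5), and let $k_n/n\to0$. If $k_n/\log\log n\to\infty$, then $Z_n'\to0$ with probability one. If $k_n$ is nondecreasing and $k_n/\log\log n$ does not tend to infinity, there is a $\delta>0$ such that $\limsup Z_n'\ge\delta$ with probability one.*

**Proof.** Take $K$ uniform on the unit ball, and use the notation of the proof of Theorem 2. For the first assertion it suffices to find, for each large $n$, a radius such that some ball of that radius contains $k_n$ observations while no ball of that radius centered in $A$ does.

If $k_n\ge(\log n)^{3/2}$, then (8) shows that the radius $r$ defined by $nvr^m(a+b)/2=k_n$ has this property.

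For the other $n$, fix $N=(1+\eta)^j$ and an integer $k$ with

$$\omega\log\log N\le k\le2(\log N)^{3/2}.$$

As a function of $g$, the probability $q_4(k/v)$ is the distribution function of the least radius of a ball containing $k$ points of $\Pi^{(4)}$. It is continuous, since the least radius enclosing $k$ given points is homogeneous of degree one in those points and so has null level sets. Choose $g$ with $q_4(k/v)=\tau$.

At the radius $g_1$ defined by $\mu_3g_1^m=k/v$, the ball at the center of $Q$ has a Poisson count of mean $(1+\eta)k$. So $q_4(k/v)\to1$ at that radius. It follows that $g\le g_1=o(\rho)$ and $k/v\ge\mu_3g^m$.

By the argument for (15), some ball of radius $g$ contains $k$ points of $\mathcal P^-$, except with probability $\exp\{-c(\log N)^2\}$. By (16) and Lemma 2, the probability that a ball of radius $g$ centered in $A$ contains $k$ points of $\mathcal P^+$ is at most

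$$C(\log N)^{9m+2}e^{-ck}\le(\log N)^{-4},$$

provided that $\omega$ is large. These bounds are summable over $k$ and $j$, which proves the first assertion.

For the second assertion, suppose that $k_{n_0}\le\alpha'\log\log n_0$ for infinitely many $n_0$. By monotonicity, $k_n\le2\alpha'\log\log n$ for $n_0^{1/2}\le n\le n_0$, when $n_0$ is large.

For these $n$ construct $\Pi$ and $\Pi'$ as in the proof of Theorem 3(i), with $\alpha=1/\alpha'$ and $\gamma=1$. Let $R$ and $R'$ be the least radii of balls containing $k_n$ points of $\Pi$ and of $\Pi'$. Let $r$ be a median of $R$; then $r<\delta$ for large $n$. The representation by contraction and thinning gives $P(R'\le r)\ge p^{k_n}/2$. By independence,

$$P(R'\le r\le R)\ge p^{k_n}/4\ge\tfrac14(\log n)^{-1/2}.$$

Consider this event, apart from the exceptional event of probability $O(e^{-cn})$ in the construction. A minimal ball for the sample that is centered in $B(\theta,\delta)$ has radius at most $R'<\delta$. It therefore lies in $U$, and so has radius at least $R\ge R'$. In that case the minimal ball for $\Pi'$, whose center lies in $U'$, is also minimal for the sample. Thus in every case $Z_n'\ge\delta$.

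The interval $[n_0^{1/2},n_0]$ contains at least $c\log n_0$ powers of $2$. Hence $\sum_jP(Z'_{2^j}\ge\delta)=\infty$, and Lemma 4 completes the proof.
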